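# A Short Proof of the Eckstein-Bertsekas Theorems on Douglas-Rachford Splitting and the Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckstein and Bertsekas identified Douglas-Rachford splitting for two maximal monotone operators on a real Hilbert space as a proximal point method. They proved that, with summable errors and relaxation factors in a compact subinterval of $(0,2)$, the iterates converge weakly if the sum of the operators has a zero, and are unbounded otherwise. We give a short, self-contained proof of these results, and of the underlying proximal point theorem for stepsizes bounded away from zero. The simplification is that a weighted mean of finitely many proximal points can replace the solution in the usual descent identity. One argument then settles both alternatives, with no truncated operator, sum theorem, fixed point theorem, or ergodic limit.

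**Key Words:** Monotone Operators, Proximal Point Algorithm, Operator Splitting, Weak Convergence

## 1. Introduction

Many problems of convex optimization ask for a zero of a maximal monotone operator $T$. The *proximal point algorithm* (Rockafellar 1976) seeks one by iterating resolvents of $T$. When $T=A+B$, with $A$ and $B$ maximal monotone, *Douglas-Rachford splitting* (Lions and Mercier 1979) works with the resolvents of the two summands instead.

Eckstein and Bertsekas (1989), cited below as EB, showed that the second method is the first one applied to a certain *splitting operator* (EB Theorems 4-6). Building on Rockafellar (1976) and Gol'shtein and Tret'yakov (1979), they also proved a dichotomy for the proximal point algorithm with summable errors, stepsizes bounded away from zero, and relaxation factors in a compact subinterval of $(0,2)$. The iterates converge weakly to a zero if there is one, and are unbounded if there is none (EB Theorem 3). Together these results give the main theorem on *generalized* Douglas-Rachford splitting (EB Theorem 7).

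The identification of the two methods is algebraic, and the analytic work lies in the dichotomy. The standard convergence proof bounds the residuals of the iteration by the decrease in squared distance to a zero. It therefore cannot begin until a zero is available, and a second argument must supply one from the boundedness of the iterates. We know of three approaches.

* *Truncation.* Rockafellar (1976) and EB add the normal cone of a large ball to $T$. They invoke a theorem on the maximality of sums and a theorem on zeroes of operators with bounded domain, and then check that the iterates are unchanged. Ouyang (2021) follows the same route.
* *An auxiliary limit.* One constructs a point from the whole sequence, such as a weak cluster point of its averages or an asymptotic center, and proves separately that it is a zero. For the averaging approach, see Baillon (1975), Brézis and Lions (1978), Djafari Rouhani and Khatibzadeh (2008), and the survey of Peypouquet and Sorin (2010).
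* *Fixed point theory.* With a constant stepsize, the method is a relaxed iteration of one nonexpansive map (see Combettes 2004). One can then appeal to a fixed point theorem (Browder 1965) or to a general residual estimate. For exact iterations, Cominetti, Soto, and Vaisman (2014, Proposition 10) obtain existence and convergence together, as we do, but from an estimate that needs a substantial proof of its own.

Our contribution is to remove the second argument. To bound the first $n+1$ residuals, the standard proof needs only a point that makes a certain sum of $n+1$ inner products nonnegative. A zero does this term by term. A weighted mean of the first $n+1$ proximal points does it for the sum, by a one-line identity (Lemma 1). Thus the standard estimate applies to every bounded sequence of iterates, and a zero emerges at the end as their weak limit.

The identity is old. It occurs in a classical proof of Minty's theorem (see Peypouquet and Sorin 2010, Theorem 2) and in the transportation formula of Burachik, Sagastizábal, and Svaiter (1999). The calculation closest to ours is that of Monteiro and Svaiter (2010), who evaluate a summed descent inequality at the mean to obtain complexity bounds when a solution exists. We have not seen this substitution used to dispense with the solution. The other steps of our convergence proof are standard, and the last is due to Opial (1967). In particular, we do not shorten the textbook argument for the case in which a zero is given. We show that this argument, with Lemma 1, already proves the entire dichotomy.

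Section 2 contains the lemma and the background on monotone operators. Section 3 proves the dichotomy, and Section 4 derives the results on splitting. These sections assume only basic Hilbert space theory, including the weak sequential compactness of closed balls. Section 5 recovers the two applications in EB.

## 2. Monotone Operators and Weighted Means

Let $\mathcal H$ be a real Hilbert space. An *operator* is a set $T\subseteq\mathcal H\times\mathcal H$, and $y\in Tx$ means $(x,y)\in T$. Sums and scalar multiples are formed pointwise, and $\operatorname{zer}T=\{x\mid 0\in Tx\}$. We call $T$ *monotone* if
$$\langle x-x',y-y'\rangle\ge0\qquad\forall\,(x,y),(x',y')\in T.$$
A monotone $T$ is *maximal* if it contains every pair $(x,y)$ that satisfies this inequality for all $(x',y')\in T$.

For $c>0$, the *resolvent* is
$$J_{cT}=(I+cT)^{-1}=\{(x+cy,\,x)\mid(x,y)\in T\}.$$
If $T$ is monotone, any two of its pairs satisfy
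$$\|x-x'\|^2\le\langle x-x',\,(x+cy)-(x'+cy')\rangle,$$
so $J_{cT}$ is single-valued and nonexpansive on its domain.

A zero $p$ of a monotone $T$ satisfies $\langle x-p,y\rangle\ge0$ for all $(x,y)\in T$. A weighted mean has the same property on average.

**Lemma 1.** Let $T$ be monotone, let $(x^0,y^0),\dots,(x^n,y^n)\in T$, and let $t_0,\dots,t_n>0$ have sum $\tau$. Then $p=\tau^{-1}\sum_k t_kx^k$ satisfies
$$\sum_{k=0}^n t_k\langle x^k-p,\,y^k\rangle\ge0.$$

**Proof.** The sum equals
$$\frac1\tau\sum_{j,k}t_jt_k\langle x^k-x^j,y^k\rangle=\frac1\tau\sum_{j<k}t_jt_k\langle x^k-x^j,\,y^k-y^j\rangle\ge0.\qquad\blacksquare$$

The algorithms below are well defined because of a theorem of Minty (1962). We include a proof so that no result on monotone operators is taken on trust. It is a variant of the known proofs by convex minimization (compare Simons and Zălinescu 2004), and readers who know the theorem may go directly to Section 3.

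**Theorem 1 (Minty).** Let $c>0$. A monotone operator $T$ is maximal if and only if $J_{cT}$ is defined on all of $\mathcal H$.

**Proof.** By scaling $T$, we may take $c=1$. Suppose $J_T$ is defined everywhere, and let $(x,y)$ satisfy the monotonicity inequality against every pair in $T$. Choose $(u,v)\in T$ with $u+v=x+y$. Then $0\le\langle x-u,y-v\rangle=-\|x-u\|^2$, so $(x,y)=(u,v)\in T$.

Conversely, let $T$ be maximal, hence nonempty. Translating the values of $T$ preserves maximal monotonicity, so it suffices to find $(x,-x)\in T$. Let $C\subseteq\mathcal H\times\mathbb R$ be the closed convex hull of the points
$$\left(\tfrac12(u-v),\,\langle u,v\rangle\right),\qquad(u,v)\in T,\tag{1}$$
and put $\varphi(x,s)=\|x\|^2+s$. Let $(x,s)$ be a convex combination of points (1), and let $\bar u,\bar v$ be the corresponding means. Lemma 1 gives $s\ge\langle\bar u,\bar v\rangle$, so $\varphi(x,s)\ge\frac14\|\bar u+\bar v\|^2$. Hence $m=\inf_C\varphi\ge0$.

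For a minimizing sequence $\{(x_i,s_i)\}$ in $C$, evaluating $\varphi$ at midpoints gives
$$\tfrac14\|x_i-x_j\|^2\le\tfrac12\varphi(x_i,s_i)+\tfrac12\varphi(x_j,s_j)-m.$$
Thus $\{x_i\}$ converges, and then so does $\{s_i\}$. Their limit $(x,s)$ minimizes $\varphi$ on $C$. The derivative of $\varphi$ from this point toward any point (1) is nonnegative, that is, $\langle x,u-v-2x\rangle+\langle u,v\rangle-s\ge0$. Rearranging,
$$\langle u-x,\,v+x\rangle\ge\|x\|^2+s\ge0\qquad\forall\,(u,v)\in T.$$
By maximality, $(x,-x)\in T$. ■

## 3. The Generalized Proximal Point Algorithm

The next result is EB Theorem 3, with two evident misprints corrected (the coefficient of $w^k$ and the index on the stepsize).

**Theorem 2.** Let $T$ be maximal monotone on $\mathcal H$, and suppose that for all $k\ge0$,
$$z^{k+1}=(1-\rho_k)z^k+\rho_kw^k,\qquad\|w^k-J_{c_kT}(z^k)\|\le\varepsilon_k,$$
where
$$\sum_k\varepsilon_k<\infty,\qquad\inf_kc_k>0,\qquad0<\inf_k\rho_k\le\sup_k\rho_k<2.$$
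If $T$ has a zero, then $\{z^k\}$ converges weakly to a zero of $T$, and $z^k-J_{c_kT}(z^k)\to0$. Otherwise, $\{z^k\}$ is unbounded.

**Proof.** Write $z^k=x^k+c_ky^k$ with $(x^k,y^k)\in T$. Let $\bar z^k=z^k-\rho_k(z^k-x^k)$ be the result of an exact step, so that $\|z^{k+1}-\bar z^k\|\le2\varepsilon_k$. Expanding the square shows that, for *every* $p\in\mathcal H$,
$$\|z^k-p\|^2-\|\bar z^k-p\|^2=\rho_k(2-\rho_k)\|z^k-x^k\|^2+2\rho_kc_k\langle x^k-p,\,y^k\rangle.\tag{2}$$

*Step 1: If $p$ is a zero, then $\|z^k-p\|$ converges.* The right side of (2) is nonnegative by monotonicity, so $\|z^{k+1}-p\|\le\|z^k-p\|+2\varepsilon_k$. Hence $\|z^k-p\|+2\sum_{j\ge k}\varepsilon_j$ is nonincreasing, which proves the claim.

In particular, $\{z^k\}$ is bounded if a zero exists. Both alternatives will therefore follow if we show that a bounded $\{z^k\}$ has $z^k-x^k\to0$ and converges weakly to a zero. From here on, we assume only that $\{z^k\}$ is bounded.

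*Step 2: $z^k-x^k\to0$.* The points $\bar z^k$ and $x^k=z^k+(\bar z^k-z^k)/\rho_k$ are also bounded, so all three sequences lie in one ball, of diameter $D$ say. Fix $n$, and let $p$ be the mean of $x^0,\dots,x^n$ with weights $t_k=\rho_kc_k$. Then $p$ lies in the ball, so
$$\|z^{k+1}-p\|^2-\|\bar z^k-p\|^2\le2D\|z^{k+1}-\bar z^k\|\le4D\varepsilon_k.$$
Now sum (2) over $k=0,\dots,n$. The left side telescopes up to these errors, and the inner product terms have a nonnegative sum by Lemma 1. Therefore
$$\sum_{k=0}^n\rho_k(2-\rho_k)\|z^k-x^k\|^2\le D^2+4D\sum_{k=0}^\infty\varepsilon_k.$$
This bound does not depend on $n$, and $\inf_k\rho_k(2-\rho_k)>0$. Hence $z^k-x^k\to0$, and also $y^k=(z^k-x^k)/c_k\to0$.

*Step 3: $\{z^k\}$ converges weakly to a zero.* Being bounded, $\{z^k\}$ has a weakly convergent subsequence, with limit $p$ say. Along it, $x^k$ also tends weakly to $p$. For any $(x,y)\in T$, passing to the limit in $\langle x-x^k,y-y^k\rangle\ge0$ gives $\langle x-p,y\rangle\ge0$. By maximality, $p$ is a zero.

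If $q$ is another weak subsequential limit, it too is a zero. By Step 1,
$$2\langle z^k,p-q\rangle=\|z^k-q\|^2-\|z^k-p\|^2+\|p\|^2-\|q\|^2$$
converges. Following the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. Thus the whole sequence converges weakly to $p$. ■

The mean in Step 2 changes with $n$ and need not be a zero. We never take its limit, since it has disappeared from the estimate before $n$ varies. The stepsizes and relaxation factors simply determine its weights, so allowing them to vary costs nothing.

## 4. Decomposition: Douglas-Rachford Splitting

Fix $\lambda>0$ and operators $A$ and $B$ on $\mathcal H$. Call a quadruple $(u,b,v,a)$ *admissible* if
$$(u,b)\in B,\qquad(v,a)\in A,\qquad u-v=\lambda(a+b).$$
The splitting operator of EB is
$$S=\{(v+\lambda b,\;u-v)\mid(u,b,v,a)\text{ admissible}\}.$$
We also put
$$Z=\{u+\lambda b\mid b\in Bu,\ -b\in Au\}.$$
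The points $u$ occurring here are exactly the zeroes of $A+B$, so $Z$ is nonempty if and only if $A+B$ has a zero. For maximal monotone $A$ and $B$, the Douglas-Rachford iteration is $z^{k+1}=G(z^k)$, where
$$G=J_{\lambda A}\circ(2J_{\lambda B}-I)+I-J_{\lambda B}.$$

The following result collects EB Theorems 4-6. The proof is their algebra in condensed form.

**Theorem 3.** (i) $\operatorname{zer}S=Z$. (ii) If $A$ and $B$ are monotone, so is $S$. (iii) If $A$ and $B$ are maximal monotone, so is $S$, and $J_S=G$. In that case, Douglas-Rachford splitting is the exact proximal point algorithm for $S$ with $c_k=\rho_k=1$.

**Proof.** (i) An admissible quadruple has $u-v=0$ exactly when it has the form $(u,b,u,-b)$.

(ii) Let $\Delta$ denote differences between two admissible quadruples. Since $\Delta u-\Delta v=\lambda(\Delta a+\Delta b)$,
$$\begin{aligned}\langle\Delta v+\lambda\Delta b,\,\Delta u-\Delta v\rangle&=\lambda\langle\Delta v,\Delta a+\Delta b\rangle+\lambda\langle\Delta b,\Delta u-\Delta v\rangle\\&=\lambda\langle\Delta v,\Delta a\rangle+\lambda\langle\Delta u,\Delta b\rangle\ \ge\ 0.\end{aligned}$$

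(iii) Given $z$, Theorem 1 supplies $(u,b)\in B$ with $u+\lambda b=z$, and then $(v,a)\in A$ with $v+\lambda a=2u-z$. This quadruple is admissible, and $(v+\lambda b)+(u-v)=z$. Hence $J_S(z)=v+\lambda b=v+z-u=G(z)$. As $J_S$ is defined everywhere, $S$ is maximal by Theorem 1. ■

We can now prove the main theorem, EB Theorem 7.

**Theorem 4.** Let $A$ and $B$ be maximal monotone on $\mathcal H$, and let $\lambda>0$. Suppose that for all $k\ge0$,
$$\begin{aligned}\|u^k-J_{\lambda B}(z^k)\|&\le\beta_k,\\ \|v^{k+1}-J_{\lambda A}(2u^k-z^k)\|&\le\alpha_k,\\ z^{k+1}&=z^k+\rho_k(v^{k+1}-u^k),\end{aligned}$$
where $\sum_k(\alpha_k+\beta_k)<\infty$ and $0<\inf_k\rho_k\le\sup_k\rho_k<2$. If $A+B$ has a zero, then $\{z^k\}$ converges weakly to a point of $Z$. Otherwise, $\{z^k\}$ is unbounded.

**Proof.** Put $w^k=z^k+v^{k+1}-u^k$, so that $z^{k+1}=(1-\rho_k)z^k+\rho_kw^k$. Since $J_S=G$ and $J_{\lambda A}$ is nonexpansive,
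$$\|w^k-J_S(z^k)\|\le\|v^{k+1}-J_{\lambda A}(2J_{\lambda B}(z^k)-z^k)\|+\beta_k\le\alpha_k+3\beta_k.$$
By Theorem 3, $S$ is maximal monotone and its set of zeroes is $Z$. Apply Theorem 2 to $S$ with $c_k=1$. ■

This completes the proof of the main result. One supplement concerns the sequence $\{u^k\}$, whose convergence EB assert for the exact, unrelaxed method in their Corollary 6.1. In finite dimensions this follows from the continuity of $J_{\lambda B}$. In general, resolvents need not be weakly continuous, and weak convergence was established by Svaiter (2011). The argument below follows the idea of Bauschke (2009, 2011).

**Corollary 4.1.** In Theorem 4, suppose $A+B$ has a zero, and let $z$ be the weak limit of $\{z^k\}$. Then $\{u^k\}$ converges weakly to $J_{\lambda B}(z)$, which is a zero of $A+B$.

**Proof.** The last assertion holds because $z\in Z$. By scaling $A$ and $B$, we may take $\lambda=1$. Let $(x^k,b^k,y^k,a^k)$ be the admissible quadruple with $x^k+b^k=z^k$. These quadruples are bounded because resolvents are nonexpansive. By Theorem 2,
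$$x^k-y^k=a^k+b^k=z^k-J_S(z^k)\to0.$$
Let $x$ be a weak subsequential limit of $\{x^k\}$, and put $b=z-x$. Along that subsequence, the quadruples tend weakly to $(x,b,x,-b)$.

Choose $(x',b')\in B$ with $x'+b'=x+b$, and $(y',a')\in A$ with $y'+a'=x-b$. By monotonicity,
$$0\le\langle x^k-x',b^k-b'\rangle+\langle y^k-y',a^k-a'\rangle.$$
The terms in which both factors vary have sum
$$\langle x^k,b^k\rangle+\langle y^k,a^k\rangle=\langle x^k-y^k,b^k\rangle+\langle y^k,a^k+b^k\rangle,$$
which tends to $0=\langle x,b\rangle+\langle x,-b\rangle$. We may therefore pass to the limit, obtaining
$$0\le\langle x-x',b-b'\rangle+\langle x-y',-b-a'\rangle=-\|x-x'\|^2-\|x-y'\|^2.$$
Thus $x=x'=J_B(z)$, and $\{x^k\}$ converges weakly to this point. Finally, $\|u^k-x^k\|\le\beta_k\to0$. ■

## 5. Two Special Cases

The first application in EB is the method of partial inverses (Spingarn 1983). Let $V$ be a closed subspace of $\mathcal H$, and take $\lambda=1$, $A=V\times V^\perp$, and $B=T$ maximal monotone. The operator $A$ is monotone and its resolvent is the projection onto $V$, so it is maximal. Writing projections as subscripts, admissibility forces $v=(u-b)_V$. Hence
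$$S=\{(u_V+b_{V^\perp},\ b_V+u_{V^\perp})\mid(u,b)\in T\},$$
which is the partial inverse of $T$. Theorem 4 thus covers the relaxed, inexact form of Spingarn's method with unit stepsize.

The second application is the alternating direction method of multipliers, which Gabay (1983) connected with Douglas-Rachford splitting. Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $M$ be an $m\times n$ matrix. Consider the dual pair of problems
$$\text{(P)}\quad\min_x\ f(x)+g(Mx),\qquad\qquad\text{(D)}\quad\max_p\ -f^*(-M^{\mathsf T}p)-g^*(p).$$
Call $(x,p)$ a *Kuhn-Tucker pair* if $-M^{\mathsf T}p\in\partial f(x)$ and $p\in\partial g(Mx)$.

We use three elementary facts of convex analysis (Rockafellar 1970). Subdifferentials are monotone. The components of a Kuhn-Tucker pair solve (P) and (D). The sum of a closed proper convex function $F$ and a quadratic $q$ with positive definite Hessian has a unique minimizer $x$, characterized by $-\nabla q(x)\in\partial F(x)$.

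**Theorem 5 (EB Theorem 8).** Let $M$ have full column rank, and let $\lambda>0$, $\sum_k(\mu_k+\nu_k)<\infty$, and $0<\inf_k\rho_k\le\sup_k\rho_k<2$. Writing $h^k=\rho_kMx^{k+1}+(1-\rho_k)w^k$, suppose that for all $k\ge0$,
$$\begin{aligned}\Big\|x^{k+1}-\arg\min_x\big\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-w^k\|^2\big\}\Big\|&\le\mu_k,\\ \Big\|w^{k+1}-\arg\min_w\big\{g(w)-\langle p^k,w\rangle+\tfrac\lambda2\|h^k-w\|^2\big\}\Big\|&\le\nu_k,\end{aligned}$$
$$p^{k+1}=p^k+\lambda(h^k-w^{k+1}).$$
If a Kuhn-Tucker pair exists, then $(x^k,p^k)$ converges to such a pair $(x^*,p^*)$, and $w^k\to Mx^*$. Otherwise, and in particular if (D) has no solution, $\{p^k\}$ or $\{w^k\}$ is unbounded.

**Proof.** The operators
$$A=\{(p,-Mx)\mid-M^{\mathsf T}p\in\partial f(x)\},\qquad B=\{(p,w)\mid p\in\partial g(w)\}$$
are monotone, and for them $Z=\{p+\lambda Mx\mid(x,p)\text{ is a Kuhn-Tucker pair}\}$. For $s\in\mathbb R^m$, let
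$$\begin{aligned}\xi(s)&=\arg\min_x\big\{f(x)+\langle s,Mx\rangle+\tfrac\lambda2\|Mx\|^2\big\},\\ \omega(s)&=\arg\min_w\big\{g(w)-\langle s,w\rangle+\tfrac\lambda2\|w\|^2\big\}.\end{aligned}$$
The optimality conditions give $J_{\lambda A}(s)=s+\lambda M\xi(s)$ and $J_{\lambda B}(s)=s-\lambda\omega(s)$. By Theorem 1, $A$ and $B$ are maximal.

Put $z^k=p^k+\lambda w^k$ and $v^{k+1}=p^k+\lambda(Mx^{k+1}-w^k)$. Then
$$z^{k+1}=p^k+\lambda h^k=z^k+\rho_k(v^{k+1}-p^k).$$
The two exact minimizers in the statement are $\xi(2p^k-z^k)$ and $\omega(z^{k+1})$, so
$$\|v^{k+1}-J_{\lambda A}(2p^k-z^k)\|\le\lambda\|M\|\mu_k,\qquad\|p^{k+1}-J_{\lambda B}(z^{k+1})\|\le\lambda\nu_k.$$
Theorem 4 therefore applies with $u^k=p^k$ and $\beta_0=\|p^0-J_{\lambda B}(z^0)\|$.

If there is no Kuhn-Tucker pair, then $\{z^k\}$ is unbounded, and hence so is $\{p^k\}$ or $\{w^k\}$. Otherwise, $z^k\to p^*+\lambda Mx^*$ for some Kuhn-Tucker pair $(x^*,p^*)$. Continuity of $J_{\lambda B}$ gives $p^k\to p^*$, and so $w^k\to Mx^*$. Finally,
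$$Mx^{k+1}-w^k=\frac{z^{k+1}-z^k}{\lambda\rho_k}\to0,$$
and full column rank gives $x^k\to x^*$. ■
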